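\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}
\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\enet}{\varepsilon_{\rm net}}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}
\title{Passivity and Size-Independent Dynamic Equivalents for Plants of dVOC Converters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that the decentralized passivity condition for dispatchable virtual oscillator control (dVOC) is also the threshold for aggregating heterogeneous plants. The model has a static network, bounded per-unit parameters, and no current limiting. If the condition holds with a given margin, every plant has a \textit{large-signal} equivalent whose size is bounded independently of the number of converters. The equivalent is again a dVOC plant with this margin. It reproduces the output current within a tolerance $\tau$, at all times and for every grid-voltage waveform below a fixed amplitude. For radial or meshed resistive-inductive collectors of bounded total impedance, its size grows more slowly than any power of $1/\tau$. For converters on a common bus that differ only in rating and active-power setpoint, we give an explicit, geometrically decaying error bound. Conversely, for every negative margin there are $N$-converter plants for which any model that is accurate at all times needs a number of states proportional to $N$.
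\end{abstract}

\begin{IEEEkeywords}
Dispatchable virtual oscillator control, dynamic equivalent, grid-forming control, model reduction, passivity.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{T}{ransient} stability studies represent a plant of hundreds of converters by a few equivalent units, usually obtained by clustering and checked against selected faults \cite{li}. Nothing guarantees that such an equivalent is accurate for the next disturbance. The concern is greatest for \textit{grid-forming} converters, each of which is a nonlinear oscillator with its own setpoints. He and D\"orfler \cite{he} regard aggregation as seldom usable in this setting and propose a decentralized alternative. They show that a plant under dispatchable virtual oscillator control (dVOC) is transiently stable if the passivity excess of the network covers the passivity shortage of each converter. Their certificate treats the grid as a voltage source behind an impedance, and it does not supply a plant model for studies of the wider system.

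Rigorous aggregation results are of several kinds. Exact nonlinear aggregates require units that are scaled copies of each other or remain exactly synchronized \cite{ajala,mlinaric}. Reductions of heterogeneous units have been developed for linear models \cite{min}, recently with stability and accuracy guarantees \cite{zhang}. Incremental balanced truncation gives nonlinear error bounds in terms of singular values of the given system \cite{besselink}, and fading-memory systems can be approximated by Volterra models \cite{boyd}. Neither method returns a converter plant or says how many converters suffice. Gaussian quadrature has been used to select representative neural oscillators, with numerical evidence of fast convergence \cite{laing}. We know of no a priori bound on the size of an equivalent of a heterogeneous nonlinear plant that covers all disturbances and all times.

We derive such bounds for the model of \cite{he}, which has a static network and no current limiter. If the equilibrium-independent condition of \cite{he} holds with a margin, every plant with bounded parameters has an equivalent of bounded size. For collectors of bounded total impedance, the error decays faster than every power of the size (Theorem~\ref{thm:size}). For a common bus and unequal active-power setpoints, the margin gives an explicit geometric rate (Theorem~\ref{thm:gauss}). With any negative margin, size-independent aggregation fails in general (Theorem~\ref{thm:converse}). The condition is needed only \textit{inside} the plant, so the external grid may be arbitrarily weak.

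\section{System Model With a Grid Port}

A balanced three-phase plant of $N$ converters meets the grid at a point of interconnection (POI) with complex voltage $u(t)$. Converter $k$ has a share $\mu_k>0$ of the plant rating, with $\sum_k\mu_k=1$, and its variables are in per unit of its own rating. On $\mathbb C^N$ we use $\langle x,y\rangle\coloneqq\sum_k\mu_k\bar x_ky_k$, its norm $\|\cdot\|$ and adjoint $(\cdot)^*$, and the maximum norm $\|\cdot\|_\infty\ge\|\cdot\|$. As in \cite{he}, currents and admittances are multiplied by $e^{j\varphi}$, where $\varphi$ is the dVOC rotation angle. Impedances are multiplied by $e^{-j\varphi}$.

\textit{1) Grid-Forming Dynamics:} In a frame rotating at a fixed frequency $\omega_0-\omega_\Delta$, the dVOC dynamics read
\begin{equation}\label{eq:dvoc}
\dot v_k=\eta_k\bigl[(-\delta_k+j\rho_k)v_k-b_k|v_k|^2v_k-i_k\bigr],
\end{equation}
where $\eta_k,\alpha_k>0$ are the gains, $b_k\coloneqq\alpha_k/v_k^{\star2}$, and
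\begin{equation*}
-\delta_k+j\rho_k\coloneqq e^{j\varphi}\tfrac{p_k^\star-jq_k^\star}{v_k^{\star2}}+\alpha_k+j\tfrac{\omega_\Delta}{\eta_k}.
\end{equation*}
Thus $\delta_k$ is the node passivity index in its equilibrium-independent form \cite[Remark~1]{he}, and $\rho_k$ carries the rotated active-power setpoint.

\textit{2) Network Representation:} The network is static and has no shunts. The converter currents and the POI current are
\begin{equation}\label{eq:net}
i=Y(v-u\one),\qquad I=\langle\one,i\rangle .
\end{equation}
The matrix $Y$ is reciprocal, $\mu_kY_{kl}=\mu_lY_{lk}$, with passivity index
\begin{equation*}
\enet\coloneqq\min\nolimits_{\|x\|=1}\Re\langle x,Yx\rangle>0 .
\end{equation*}
For equal ratings, this is the index of \cite{he} with the POI as the grid node.

\textit{3) Classes of Plants:} Fix a margin $m>0$ and a bound $\Lambda\ge1$. The class $\mathcal P$ contains all plants, of any size, with
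\begin{equation}\label{eq:cond}
\delta_k+\enet\ge m,\quad\forall k,
\end{equation}
and with $\eta_k,\,1/\eta_k,\,|\delta_k|,\,|\rho_k|,\,b_k,\,\|Y\|\le\Lambda$. An \textit{input} is any measurable $u:\mathbb R\to\mathbb C$ with $|u|\le\Lambda$. This includes dips, phase jumps, and frequency excursions of any duration.

A plant has a \textit{bounded collector} if each converter is tied through its own impedance $\zeta_k$ to a bus of a connected cable network containing the POI, and
\begin{equation}\label{eq:cable}
\tfrac1\Lambda\le|\zeta_k|\le\Lambda,\quad \Re z_\nu\ge\tfrac{|z_\nu|}{\Lambda}>0,\quad L\coloneqq\sum\nolimits_\nu|z_\nu|\le\Lambda .
\end{equation}
Here $z_\nu$ are the cable impedances on the plant rating. The topology and the number of buses are arbitrary. For $0<\varphi<\pi/2$ and $\Lambda$ large enough, the middle condition admits all resistive-inductive cables. If $Zi$ denotes the voltage rise over the cables, the bus voltages seen by the converters satisfy
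\begin{equation}\label{eq:bus}
w=u\one+Zi,\qquad i_k=(v_k-w_k)/\zeta_k ,
\end{equation}
so that $Y^{-1}=\operatorname{diag}(\zeta_k)+Z$. A \textit{common-bus} plant is the special case without cables, $Z=0$.

\section{Passivity and Aggregation Results}

Throughout, $\lambda\coloneqq m/\Lambda$ and $0<\tau\le1/2$. The letter $C$ denotes constants that depend only on $m$, $\Lambda$, and any exponents named in the statement, and never on $N$.

By Proposition~\ref{prop:pass} below, each input produces exactly one solution that is bounded on $\mathbb R$, called the \textit{response}. If $u$ is constant before a disturbance, the response starts from the pre-disturbance steady state. A \textit{$\tau$-equivalent} of a plant is another plant of the form \eqref{eq:dvoc}, \eqref{eq:net}, marked by hats, whose response satisfies
\begin{equation*}
|I(t)-\hat I(t)|\le\tau\quad\text{for all inputs and all }t\in\mathbb R .
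\end{equation*}

\subsection{Consequences of Passivity}

\begin{proposition}\label{prop:pass}
The following hold for plants in $\mathcal P$.

(a) Each input has a unique response $v$, and $\|v(t)\|\le C$. If $v'$ is a bounded solution with a bounded term $d(t)$ added to the currents $i$, then
\begin{equation}\label{eq:iss}
\|v'(t)-v(t)\|^2\le C\int_{-\infty}^te^{-\lambda(t-t')}\|d(t')\|^2dt'.
\end{equation}

(b) There are test inputs $u^1,\dots,u^q$, with $\ln q\le C\tau^{-2}\ln(1/\tau)$, such that for every input some index $l$ gives $\|v(0)-v^l(0)\|\le\tau$ for all plants in $\mathcal P$ simultaneously.
\end{proposition}

\begin{proof}
(a) We apply the storage function of \cite{he} to two solutions, as is standard for convergent systems \cite{pavlov}. Let $\xi\coloneqq v'-v$ and $W\coloneqq\sum_k\mu_k|\xi_k|^2/\eta_k$. The map $v\mapsto|v|^2v$ is the gradient of a convex function, hence monotone. With \eqref{eq:cond},
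\begin{equation}\label{eq:W}
\dot W\le-2m\|\xi\|^2-2\Re\langle\xi,d\rangle\le-\lambda W+\|d\|^2/m .
\end{equation}
This gives \eqref{eq:iss} and uniqueness. A change of input from $u$ to $u'$ amounts to $d=(u-u')Y\one$. Comparison with the zero solution for zero input shows that the solution with $v(t_0)=0$ obeys $\|v\|\le C$. By \eqref{eq:W}, these solutions converge as $t_0\to-\infty$, and the limit is the response.

(b) Write $\dot v=-f+h$, with $f_k\coloneqq\eta_kb_k|v_k|^2v_k$ and $\|h\|\le C$. The function $U\coloneqq\frac14\langle v,f\rangle$ satisfies $0\le U\le\frac14\|f\|^2+C$ and
\begin{equation*}
\dot U=\Re\langle f,\dot v\rangle\le-\tfrac12\|f\|^2+C\le-U-\tfrac14\|f\|^2+C .
\end{equation*}
Hence $U\le C$, and $\int_t^{t+1}\|\dot v\|^2\le C$ for all $t$.

For the responses to $u$ and $u'$, the scalar $\sigma\coloneqq\langle\xi,Y\one\rangle$ therefore satisfies $|\sigma|\le C$ and $\int_t^{t+1}|\dot\sigma|\le C$. By \eqref{eq:W}, $\dot W\le-\lambda W+2\Re\{\sigma(u'-u)\}$. Multiplying by $e^{\lambda t}$ and integrating by parts yields
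\begin{equation*}
W(0)\le Ce^{-\lambda T}+C\max_{-T\le t\le0}\Bigl|\int_{-T}^t(u'-u)\Bigr| .
\end{equation*}
Take $T=C\ln(1/\tau)$. The primitives of the inputs are $\Lambda$-Lipschitz. Rounding them on a time grid splits them into at most $\exp(CT\tau^{-2})$ classes of uniform diameter at most $\tau^2/C$. Choose one test input from each class.
\end{proof}

\subsection{Passivity-Preserving Reduction}

The next result turns a subspace that nearly contains all responses into a small plant. Re-weighting a few nodes is the idea of cubature-based hyper-reduction \cite{farhat}. We combine it with a network for the retained converters.

\begin{proposition}\label{prop:red}
Take a plant in $\mathcal P$, an $n$-dimensional subspace $E\subset\mathbb C^N$ containing $\one$, and vectors $f^1,\dots,f^q\in\mathbb R^N$. There is a plant in $\mathcal P$ with $\hat\varepsilon_{\rm net}\ge\enet$ that consists of at most $10n^2+q$ of the given converters, with new ratings $\hat\mu_k$ satisfying $\sum_k\hat\mu_kf_k^l=\sum_k\mu_kf_k^l$ for all $l$. Let $R$ denote restriction to these converters and $\|\cdot\|_\wedge$ the new weighted norm. Then, at any time and for any $x\in E$,
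\begin{equation}\label{eq:out}
|I-\hat I|\le\Lambda\bigl(\|v-x\|+\|\hat v-Rx\|_\wedge\bigr).
\end{equation}
If $\tilde v$ is bounded and measurable with $v(t)-\tilde v(t)\in E$ for all $t$, then
\begin{equation}\label{eq:state}
\|\hat v(0)-Rv(0)\|_\wedge^2\le C\!\int_{-\infty}^0\!\!e^{\lambda t}\bigl(\|R\tilde v\|_\wedge^2+\|RY\tilde v\|_\wedge^2\bigr)dt .
\end{equation}
\end{proposition}

\begin{proof}
Let $F$ be spanned by $E$, $YE$, and their complex conjugates. It has a real basis of at most $4n$ vectors, with at most $10n^2$ pairwise entrywise products. By Carath\'eodory's theorem for cones, there are positive weights $\hat\mu_k$ on at most $10n^2+q$ converters that reproduce the $\mu$-weighted sums of these products and of all $f^l$. Thus $R$ is an isometry on $F$. Since $\one\in F$, we have $\sum_k\hat\mu_k=1$.

Let $\Pi$ be the orthogonal projector onto $F$. The matrix $J\coloneqq R\Pi$ is real, $J^*J=\Pi$, and $JJ^*$ is the orthogonal projector onto $RF$. Define
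\begin{equation}\label{eq:Yhat}
\hat Y\coloneqq JYJ^*+\enet(\Id-JJ^*).
\end{equation}
This matrix is reciprocal. It acts as a compression of $Y$ on $RF$ and as $\enet$ on the orthogonal complement. Hence $\|\hat Y\|\le\Lambda$ and $\hat\varepsilon_{\rm net}\ge\enet$, so the new plant is in $\mathcal P$.

For $x\in E$, both $x$ and $Yx$ lie in $F$, which gives $\hat YRx=RYx$. By the isometry, the voltages $x$ and $Rx$ produce the same POI current in the two networks. This proves \eqref{eq:out}. Finally, $Rv$ solves the equations of the new plant with the additional current $d=RY\tilde v-\hat YR\tilde v$, so \eqref{eq:iss} gives \eqref{eq:state}.
\end{proof}

\begin{remark}
The whole plant state is recovered too, since $\|v-J^*\hat v\|$ is bounded by the bracket in \eqref{eq:out}. The network \eqref{eq:Yhat} is passive as a multiport, but its individual branches need not be.
\end{remark}

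\subsection{Compressibility Gained in the Network}

This subsection and the next concern plants in $\mathcal P$ with a bounded collector. We say that an input-dependent signal $x(t)\in\mathbb C^N$ has \textit{order} $s>1$ if
\begin{equation}\label{eq:order}
x(t)=\sum\nolimits_{l\ge1}a_l(t)\psi_l,\quad|a_l(t)|\le1,\quad\|\psi_l\|_\infty\le Cl^{-s}.
\end{equation}
The measurable complex coefficients $a_l$ may depend on the input. The vectors $\psi_l$ depend only on the plant, and splitting them into real and imaginary parts makes them real. The order is preserved by sums and by bounded diagonal matrices. We show that the cables raise the order by $1/2$, whereas the converters lower it by an arbitrarily small amount.

\begin{proposition}\label{prop:cable}
For all $y\in\mathbb C^N$,
\begin{equation}\label{eq:Zbound}
\|Zy\|_\infty\le\Lambda L\sum\nolimits_k\mu_k|y_k|\le C\|y\| .
\end{equation}
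If $\|i(t)\|_\infty\le C$, then $Zi$ has order $3/2$. If $i$ has order $s>1$, then $Zi$ has order $s+1/2$.
\end{proposition}

\begin{proof}
We may assume $L>0$. Let $\phi=Zy$, let $\phi_\nu$ be the corresponding voltage across cable $\nu$, and put $\mathcal E\coloneqq\sum_\nu|\phi_\nu|^2/|z_\nu|$. Kirchhoff's laws give $\langle\phi,y\rangle=\sum_\nu|\phi_\nu|^2/z_\nu$. By \eqref{eq:cable} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:energy}
\mathcal E\le\Lambda|\langle\phi,y\rangle|,\qquad\|\phi\|_\infty\le\sum\nolimits_\nu|\phi_\nu|\le\sqrt{L\mathcal E}.
\end{equation}
Together these imply \eqref{eq:Zbound}.

Next we approximate $Z$ by matrices of low rank. Walk around a spanning tree of the collector, using each of its cables twice, with $|z_\nu|$ as the length. Number the converters in the order of first visit, at distances $d_1\le\dots\le d_N\le2L$. For an integer $r\ge1$, group them by the pair
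\begin{equation*}
\bigl(\lfloor rd_k/(2L)\rfloor,\ \lfloor r(\mu_1+\dots+\mu_k)\rfloor\bigr).
\end{equation*}
There are at most $2r+1$ groups. They occupy nonoverlapping parts of the walk, each of length at most $2L/r$. In each group, the converters after the first have total rating at most $1/r$.

Let $Q$ replace each entry of a vector by the first entry of its group, and put $B\coloneqq(\Id-Q)Z(\Id-Q^*)$. Then $Z-B$ has rank at most $4r+2$. Take $y=(\Id-Q^*)x$ in \eqref{eq:energy}. Summing the variation of $\phi$ over the groups gives
\begin{equation*}
\mathcal E\le\Lambda|\langle\phi-Q\phi,x\rangle|\le\tfrac{2\Lambda}{r}\|x\|_\infty\sqrt{L\mathcal E}.
\end{equation*}
Any two members of a group are joined by a simple path of length at most $2L/r$. Therefore
\begin{equation*}
\|Bx\|_\infty=\|\phi-Q\phi\|_\infty\le\sqrt{2L\mathcal E/r}\le3\Lambda Lr^{-3/2}\|x\|_\infty .
\end{equation*}

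Let $B_0\coloneqq Z$, let $B_n$ be the matrix $B$ for $r=2^n$ when $n\ge1$, and put $D_n\coloneqq B_n-B_{n+1}$. Then $Z=\sum_nD_n$, and $D_n$ has rank at most $C2^n$ and induced maximum norm at most $C2^{-3n/2}$. By Auerbach's lemma, the range of $D_n$ with the maximum norm has a basis of unit vectors whose coordinate functionals have norm one. Expanding in these bases shows, for $s_0\ge0$, that
\begin{equation}\label{eq:dyadic}
\|x_n(t)\|_\infty\le C2^{-s_0n}\ \Rightarrow\ \sum\nolimits_nD_nx_n\text{ has order }s_0+\tfrac32 .
\end{equation}
Taking $x_n=i$ and $s_0=0$ proves the claim for bounded $i$.

If $i=\sum_la_l\psi_l$ has order $s$, then
\begin{equation*}
Zi=\sum_la_lB_{\lfloor\log_2l\rfloor}\psi_l+\sum_nD_n\sum_{l\ge2^{n+1}}a_l\psi_l .
\end{equation*}
The first sum has order $s+3/2$. The second has order $s+1/2$, by \eqref{eq:dyadic} with $s_0=s-1$.
\end{proof}

\subsection{Compressibility Retained by Grid-Forming Dynamics}

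A converter driven by its bus voltage obeys a scalar equation
\begin{equation}\label{eq:unit}
\dot v=-cv-\beta|v|^2v+h(t).
\end{equation}
We regard its data $p=(\Re c,\Im c,\beta,h)$ as a point of the real Banach space $X\coloneqq\mathbb R^3\times L^\infty(\mathbb R;\mathbb C)$ with the maximum norm. We call $p$ \textit{regular} if $\Re c\ge\lambda/2$, $\beta\ge0$, and $\|p\|_X\le C$. As in Proposition~\ref{prop:pass}(a), regular data give a unique bounded solution $v[p]$, and $|v[p]|\le C$.

\begin{proposition}\label{prop:taylor}
There is $r_0\ge1/C$ with the following property. For each regular $p$ there are real-multilinear maps $\Phi_n$ from $X^n$ to the bounded continuous signals, with $\|\Phi_n\|\le r_0^{-n}$, such that
\begin{equation}\label{eq:taylor}
v[p+\pi]=v[p]+\sum\nolimits_{n\ge1}\Phi_n(\pi,\dots,\pi)
\end{equation}
whenever $p+\pi$ is regular and $\|\pi\|_X<r_0$.
\end{proposition}

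\begin{proof}
View \eqref{eq:unit} as a polynomial system in $\mathbb R^2$. The deviation from $v[p]$ obeys $\dot\xi=A(t)\xi+H(t,\xi,\pi)$, where $A$ is the Jacobian along $v[p]$. Monotonicity of the cubic term gives $A+A^{\mathsf T}\preceq-\lambda\Id$, so the transition matrix $\Psi(t,t')$ has norm at most $e^{-\lambda(t-t')/2}$.

The remainder $H$ is a polynomial in $(\xi,\pi)$, and we extend it to complexified arguments. On the unit balls, $|H|\le C(|\xi|^2+\|\pi\|_X)$ and $|\partial_\xi H|\le C(|\xi|+\|\pi\|_X)$. Hence, for a suitable $r_0$ and all $\|\pi\|_X<er_0$, the map $\xi\mapsto\int_{-\infty}^t\Psi(t,t')H\,dt'$ is a uniform contraction of a ball of radius at most one in the bounded continuous $\mathbb C^2$-valued signals.

Its fixed point is a uniform limit of polynomial iterates, and so is holomorphic in $\pi$. Cauchy's estimate and the polarization bound $n^n/n!\le e^n$ \cite{mujica} give a Taylor series with $\|\Phi_n\|\le r_0^{-n}$. For real $\pi$ the fixed point is real, and uniqueness identifies it with $v[p+\pi]-v[p]$.
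\end{proof}

The next proof adapts the local Taylor expansions with which Cohen and DeVore bound widths under holomorphic maps \cite{cohen}. Here the localization is over converters, which makes the result uniform over all inputs.

\begin{proposition}\label{prop:node}
We have $\|i(t)\|_\infty\le C$. If $w$ has order $s>1$, then $v$ and $i$ have order $s'$ for every $s'\in(1,s)$.
\end{proposition}

\begin{proof}
By \eqref{eq:bus}, $v_k$ solves \eqref{eq:unit} with data $p_k$ given by
\begin{equation*}
c_k=\eta_k(\delta_k-j\rho_k+1/\zeta_k),\quad\beta_k=\eta_kb_k,\quad h_k=\eta_kw_k/\zeta_k .
\end{equation*}
These data are bounded, because $\|i\|\le C$ and \eqref{eq:Zbound} give $\|w\|_\infty\le C$.

Let $x$ be the $k$th column of $Y^{-1}$. Passivity of $Y$ gives $\Re x_k\ge\enet|x_k|^2$, and \eqref{eq:Zbound} gives $|x_k-\zeta_k|\le C\mu_k$. Hence there is $\mu_0\ge1/C$ such that $\mu_k\le\mu_0$ implies $\Re(1/\zeta_k)\ge\enet-m/2$. For these \textit{small} converters, $p_k$ is regular by \eqref{eq:cond}. There are at most $1/\mu_0$ other converters, and they satisfy $|v_k|\le\|v\|/\sqrt{\mu_0}$. This proves $\|v\|_\infty,\|i\|_\infty\le C$. Each of the other converters adds one vector to \eqref{eq:order}, so it remains to expand the voltages of the small ones.

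The signal $h$ has order $s$. Adding three vectors for the constant data, we can write $p_k=\sum_l\psi_{l,k}\,a_l$. Here $a_l\in X$ with $\|a_l\|_X\le1$, and the $\psi_l$ are real, independent of the input, and satisfy $\|\psi_l\|_\infty\le C_1l^{-s}$. Since $s/s'>1$, we can choose $\theta>0$ with
\begin{equation*}
\sum\nolimits_l\bigl[\min(\theta,2C_1l^{-s})/r_0\bigr]^{1/s'}\le\tfrac12 .
\end{equation*}
Only boundedly many $l$ satisfy $2C_1l^{-s}>\theta$. We can thus split the small converters into at most $C$ cells, on each of which every $\psi_l$ varies by at most $\theta$.

Fix a cell and a member $k_0$. Put $\chi_{l,k}\coloneqq(\psi_{l,k}-\psi_{l,k_0})/r_0$ on the cell and $\chi_{l,k}\coloneqq0$ elsewhere. Then $\sum_l\|\chi_l\|_\infty^{1/s'}\le\frac12$, and in particular $\|p_k-p_{k_0}\|_X\le r_0/2$. On the cell, \eqref{eq:taylor} becomes
\begin{equation*}
v_k=v_{k_0}+\sum_{n\ge1}\sum_{l_1,\dots,l_n}r_0^n\Phi_n(a_{l_1},\dots,a_{l_n})\,\chi_{l_1,k}\cdots\chi_{l_n,k}.
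\end{equation*}
The coefficient signals $r_0^n\Phi_n(\cdot)$ have modulus at most one. The entrywise products of the $\chi_l$ do not depend on the input, and
\begin{equation*}
\sum_{n\ge1}\sum_{l_1,\dots,l_n}\|\chi_{l_1}\cdots\chi_{l_n}\|_\infty^{1/s'}\le\sum_{n\ge1}2^{-n}=1 .
\end{equation*}
So the $l$th largest product has norm at most $l^{-s'}$. The term $v_{k_0}$ adds a multiple of the indicator vector of the cell. Summing over the cells shows that $v$ has order $s'$, and \eqref{eq:bus} gives the same for $i$.
\end{proof}

\subsection{Size of the Dynamic Equivalents}

\begin{theorem}\label{thm:size}
Every plant in $\mathcal P$ has a $\tau$-equivalent in $\mathcal P$ that consists of $M$ of its own converters with new ratings, where
\begin{enumerate}
\item[(a)] $M\le C\tau^{-\kappa}$ for every $\kappa>0$, with $C$ depending on $\kappa$, if the plant has a bounded collector;
\item[(b)] $M\le C\ln^3(1/\tau)$ for a common-bus plant, and the equivalent is again a common-bus plant;
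\item[(c)] $M\le C\tau^{-5}$ if the plant consists of any number of feeders in parallel at the POI, each having a bounded collector on its own rating;
\item[(d)] $M\le\exp(C\tau^{-3})$ with no further assumption on the network.
\end{enumerate}
\end{theorem}

\begin{proof}
By time invariance, it suffices to bound the error at $t=0$. An error of $C\tau$ is enough, after rescaling $\tau$.

(a) By Propositions~\ref{prop:cable} and~\ref{prop:node}, $w=u\one+Zi$ has order $3/2$. If $w$ has order $s\ge3/2$, then $v$ and $i$ have order $s-1/4$, and so $w$ has order $s+1/4$. By induction, $v$ has every order $s$.

Apply Proposition~\ref{prop:red} with $q=0$ and $E$ spanned by $\one$ and the first $n$ vectors in the expansion of $v$. The remainder of the expansion satisfies $\|\tilde v\|_\infty\le Cn^{1-s}$. By \eqref{eq:Zbound}, so does $Y\tilde v=\operatorname{diag}(\zeta_k)^{-1}(\tilde v-ZY\tilde v)$. Now \eqref{eq:out} and \eqref{eq:state} bound the error by $Cn^{1-s}$, with $M\le10(n+1)^2$. Take $s=1+2/\kappa$.

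(b) Here $w=u\one$ and $\Re c_k\ge\lambda$ for all $k$. The signal $y_k\coloneqq\zeta_kv_k/\eta_k$ solves \eqref{eq:unit} with $c=c_k$, $\beta=\beta_k\eta_k^2/|\zeta_k|^2$, and $h=u$. It depends on $k$ through three real parameters only. Split the converters into at most $C$ cells of parameter diameter at most $r_0/2$. By \eqref{eq:taylor}, on each cell $y_k(0)$ is within $2^{-n}$ of a polynomial of degree $n$ in these parameters.

The output is $I=\sum_k\mu_k(\eta_k\zeta_k^{-2}y_k-u/\zeta_k)$. Carath\'eodory's theorem gives ratings on at most $Cn^3$ converters that preserve the weighted sums of $1$, of $1/\zeta_k$, and of $\eta_k\zeta_k^{-2}$ times each monomial of degree at most $n$ on each cell. The error is then at most $C2^{-n}$.

(c) Each feeder is a plant in $\mathcal P$, and $I$ is the rating-weighted mean of the feeder outputs $\langle\one,Yv\rangle-u\langle\one,Y\one\rangle$. Draw $K$ feeders independently, with probabilities equal to their rating shares, and give each draw the share $1/K$. For each feeder, the $q+1$ numbers $\langle\one,Y\one\rangle$ and $\langle\one,Yv^l(0)\rangle$ are bounded by $C$. By Hoeffding's inequality and a union bound, some draw with $K\le C\tau^{-2}\ln(q+1)\le C\tau^{-4}\ln(1/\tau)$ reproduces all their means within $\tau$. Proposition~\ref{prop:pass}(b) extends this to all inputs, with error $C\tau$. Finally, reduce each drawn feeder by (a) with $\kappa=1/2$.

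(d) Let $E$ be spanned by $\one$ and $v^1(0),\dots,v^q(0)$, and let $\tilde v^l(t)$ be the component of $v^l(t)$ orthogonal to $E$. Proposition~\ref{prop:pass}(b), applied to shifted inputs, gives $\|\tilde v^l(t)\|\le\tau$ for all $t$. Apply Proposition~\ref{prop:red} with
\begin{equation*}
f_k^l\coloneqq\int_{-\infty}^0e^{\lambda t}\bigl(|\tilde v_k^l|^2+|(Y\tilde v^l)_k|^2\bigr)dt .
\end{equation*}
Since $\sum_k\hat\mu_kf_k^l=\sum_k\mu_kf_k^l\le C\tau^2$, \eqref{eq:state} gives $\|\hat v^l(0)-Rv^l(0)\|_\wedge\le C\tau$. For an arbitrary input, the same test input serves both plants, and \eqref{eq:out} with $x=v^l(0)$ bounds the error by $C\tau$. The size is at most $10(q+1)^2+q$.
\end{proof}

\begin{remark}\label{rem:grid}
Connect the plant to any external system, which may be weak, dynamic, or nonlinear, and start from a steady state. As long as $|u|\le\Lambda$, the plant acts exactly as its equivalent in parallel with a current source of magnitude at most $\tau$. Hence any bound on the external variables that holds for the reduced system under all such sources, and keeps $|u|<\Lambda$, holds for the full system.
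\end{remark}

The constants in Theorem~\ref{thm:size} have not been optimized. When units of one type differ only in their available power, the passivity margin gives an explicit bound.

\begin{theorem}\label{thm:gauss}
Consider a common-bus plant whose converters share $\eta$, $\delta$, $b$, and $g=1/\zeta$, with margin $m=\delta+\Re g>0$ and $|\rho_k-\bar\rho|\le\Delta$. Replace the pairs $(\rho_k,\mu_k)$ by the nodes and weights of the $M$-point Gaussian quadrature rule of their distribution, assumed to have at least $M$ distinct points. Then, for every bounded measurable $u$ and all $t$,
\begin{equation}\label{eq:gauss}
|I(t)-\hat I(t)|\le\frac{16|g|\sqrt{m/(2b)}}{\pi(1-r^{-1})(r^{2M}-r^{-2M})},
\end{equation}
where $r\coloneqq m/\Delta+\sqrt{1+m^2/\Delta^2}$.
\end{theorem}

\begin{proof}
Let $\Omega$ be the rotation of $\mathbb R^2$ by $\pi/2$. In real coordinates, a converter with setpoint $\rho$ obeys
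\begin{equation*}
\dot x/\eta=-mx+(\rho-\Im g)\Omega x-b(x^{\mathsf T}x)x+h(t),
\end{equation*}
where $h(t)\in\mathbb R^2$ represents $gu(t)$. Start from $x(t_0)=0$, allow complex $\rho$ with $|\Im\rho|<m$, and write $x=x_1+jx_2$ with $x_1,x_2\in\mathbb R^2$. Since $x^{\mathsf T}x=|x_1|^2-|x_2|^2+2jx_1^{\mathsf T}x_2$,
\begin{align*}
\tfrac1{2\eta}\tfrac{d}{dt}|x_2|^2&\le-(m-b|x_2|^2)|x_2|^2\\
&\qquad-b|x_1|^2|x_2|^2+|\Im\rho||x_1||x_2|\\
&\le-(m-b|x_2|^2)|x_2|^2+(\Im\rho)^2/(4b).
\end{align*}
The last line is negative at $|x_2|=S\coloneqq\sqrt{m/(2b)}$, so $|x_2|\le S$. It follows that $\tfrac1{2\eta}\tfrac d{dt}|x_1|^2\le3bS^2|x_1|^2+(mS+|h|)|x_1|$. Thus the solution exists for all $t\ge t_0$ and is holomorphic in the strip $|\Im\rho|<m$.

Fix $t$ and a real unit vector $y$. Let $f(z)\coloneqq y^{\mathsf T}x(t)$ at $\rho=\bar\rho+\Delta z$. This function is real on $[-1,1]$, with real Chebyshev coefficients $a_n$. For $1<r_1<r$, the ellipse $z=\frac12(r_1e^{j\theta}+r_1^{-1}e^{-j\theta})$ lies in the strip, and on it \cite{trefethen}
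\begin{equation*}
\Im f=\sum\nolimits_n\tfrac12a_n(r_1^n-r_1^{-n})\sin n\theta .
\end{equation*}
A function bounded by $S$ has sine coefficients of modulus at most $4S/\pi$. Letting $r_1\to r$ gives $|a_n|\le8S/[\pi(r^n-r^{-n})]$.

The Gaussian rule has positive weights, has its nodes in the interval, and is exact up to degree $2M-1$. Its error for $f$ is therefore at most $2\sum_{n\ge2M}|a_n|$. Sum this series using $r^n-r^{-n}\ge r^{n-2M}(r^{2M}-r^{-2M})$, maximize over $y$, and let $t_0\to-\infty$. Since $I=g(\sum_k\mu_kv_k-u)$, we obtain \eqref{eq:gauss}.
\end{proof}

\begin{remark}
Replacing clusters by their mean setpoints cannot achieve this rate. For $u=u_0e^{j\eta\omega t}$ and $u_0\to0$, the function $\rho\mapsto\Re\{v(0)/(gu_0)\}$ converges with two derivatives to $m/[m^2+(\omega+\Im g-\rho)^2]$, by the implicit function theorem. For large $\omega$, the limit has a positive second derivative on the setpoint interval. For a fixed small $u_0$, the clustering error is thus at least a constant times the variance within the clusters. With $N\ge2M$ equally rated units spaced evenly over the interval, this variance is at least $\Delta^2/(4M^2)$.
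\end{remark}

\subsection{Necessity of the Passivity Condition}

The lower bound applies to models of any form. By a \textit{model with $n$ states} we mean a causal system with a fixed initial state and two properties. Its output after any time $T$ is determined by its state in $\mathbb R^n$ at $T$ and by the later input. That state depends continuously on $u|_{[0,T]}$ in the uniform norm. An equivalent with $M$ converters is such a model with $n=2M$.

\begin{theorem}\label{thm:converse}
Consider a common-bus plant of $N$ equally rated converters that share $\eta$, $\delta$, $b$, and $g=1/\zeta$, with $\delta+\enet=-\gamma<0$. Let the frequencies $\omega_k\coloneqq\eta(\rho_k-\Im g)$ be rationally independent, as holds for almost all setpoints in any interval. Let all $v_k(0)$ be nonzero, as in any steady state with $u\ne0$. Then every model with $n<N$ states satisfies
\begin{equation*}
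\sup_{|u|\le1}\ \sup_{t\ge0}|I(t)-\hat I(t)|\ge|g|\sqrt{\gamma/b}\,\Bigl(1-\frac nN\Bigr).
\end{equation*}
\end{theorem}

\begin{proof}
We store information in the $N$ phases and apply the Borsuk--Ulam theorem, as in the theory of nonlinear widths \cite{dhm}. Let $\mathcal S$ be the unit sphere in the $(n+1)$-dimensional space of vectors $(P(1),\dots,P(N))$, where $P$ is a real polynomial of degree at most $n$. Every $x\in\mathcal S$ has at least $N-n$ nonzero entries. By compactness, there is $a>0$ such that at least $N-n$ entries of each $x\in\mathcal S$ have modulus at least $a$.

Put $\bar r\coloneqq\sqrt{\gamma/b}$ and $\theta_k\coloneqq\arg v_k(0)$. For $K>0$, small $\epsilon>0$, and $x\in\mathcal S$, apply
\begin{equation*}
u(t)=\frac{j\epsilon\bar r}{\eta g}\sum\nolimits_lx_le^{j(\omega_lt+\theta_l)},\quad0\le t\le T\coloneqq K/\epsilon,
\end{equation*}
and $u=0$ afterwards. With $v_k=r_ke^{j(\omega_kt+\theta_k+\phi_k)}$, we have on $[0,T]$
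\begin{align*}
\dot r_k&=\eta br_k(\bar r^2-r_k^2)+O(\epsilon),\\
\dot\phi_k&=\frac{\epsilon\bar r}{r_k}\sum\nolimits_lx_l\cos\bigl((\omega_l-\omega_k)t+\theta_l-\theta_k-\phi_k\bigr).
\end{align*}
The $O$-terms may depend on the plant, its initial state, and $K$, but are uniform in $x$. The amplitude $r_k$ stays away from zero and approaches $\bar r$ exponentially, up to $O(\epsilon)$. Replacing $\bar r/r_k$ by $1$ therefore changes the integral of $\dot\phi_k$ by $O(\epsilon)$. Since $\dot\phi_k=O(\epsilon)$, integration by parts shows that the terms with $l\ne k$ also contribute $O(\epsilon)$. By Gronwall's inequality, $\phi_k$ follows the solution of $\dot\phi=\epsilon x_k\cos\phi$ within $O(\epsilon)$. Hence
\begin{equation*}
\phi_k(T)=\arcsin\tanh(Kx_k)+O(\epsilon).
\end{equation*}

The state of the model at $T$ is a continuous map from $\mathcal S$ to $\mathbb R^n$. By the Borsuk--Ulam theorem, it takes the same value at some pair $\pm x$. For these two inputs, the model outputs coincide after $T$.

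In the plant, the phases $\phi_k^\pm$ stay constant after $T$, and $r_k\to\bar r$. By Kronecker's theorem, $(e^{j\omega_kt})_k$ comes arbitrarily close to every point of the torus at arbitrarily late times. The upper limit of the distance between the two plant outputs is therefore
\begin{equation*}
\frac{|g|\bar r}N\sum_k|e^{j\phi_k^+}-e^{j\phi_k^-}|\ge2|g|\bar r\,\frac{N-n}N\tanh(Ka)-O(\epsilon).
\end{equation*}
For one of the two inputs, the model error is at least half of this. Let $\epsilon\to0$ and then $K\to\infty$.
\end{proof}

\begin{remark}
In \cite{he}, a positive margin is sufficient for stability. For aggregation that is uniform over plants, inputs, and time, Theorems~\ref{thm:size} and~\ref{thm:converse} show that zero margin is the exact threshold. We do not treat zero margin itself. The inputs used in Theorem~\ref{thm:converse} are long, deep voltage dips, so it does not exclude equivalents for short faults.
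\end{remark}

\section{Illustration}

We evaluate \eqref{eq:gauss} for a common-bus plant with the voltage gain $\alpha=2$ pu used in \cite{he}. Let $\varphi=\pi/2$, $v^\star=1$ pu, and $q^\star=0$, and let each unit have a reactance of $0.2$ pu. The active-power setpoints are arbitrary in $[0,1]$ pu. Then $g=5$, $b=2$, $m=3$, $\Delta=0.5$, and $r=6+\sqrt{37}$. The following values are proved bounds; no simulation is involved.

\begin{center}
\begin{tabular}{lccc}
\hline
Converters $M$ & 1 & 2 & 3\\
Current error (pu) & $0.17$ & $1.2\times10^{-3}$ & $7.8\times10^{-6}$\\
\hline
\end{tabular}
\end{center}

Two converters thus reproduce the plant within $0.12\%$ of its rated current, for any $N$ and any bounded POI voltage. Suppose that the plant is connected through a grid reactance of $0.5$ pu. The network index seen from the infinite bus falls to $1/0.7<2$, so the equilibrium-independent certificate of \cite{he} no longer applies. The error bounds still hold in the sense of Remark~\ref{rem:grid}, and the transient behavior can be studied on a system with four states and a small current disturbance.

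\section{Conclusion}

For dVOC plants with static networks and bounded parameters, a positive passivity margin yields large-signal equivalents whose size does not depend on the number of converters. They preserve the margin and, for bounded collectors, converge faster than every power of their size. With a negative margin, the number of states needed for accuracy at all times can be proportional to the plant size. Current limiting, network dynamics, and the optimal rates for general networks remain open.

\end{document}
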